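# Odd Cycles and the Value of State Augmentation in Jordan-Form Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattore, Valcher, Gao and Yang proposed two distributed observers for discrete-time LTI systems in Jordan form, one of the same order as the system and one augmented. The two are solvable under the same conditions on undirected graphs. We ask how much the augmentation can gain on a directed graph. For real eigenvalues and one real coupling gain per Jordan miniblock, we compare the margins of instability tolerated by the two schemes.

The answer depends on the odd directed cycles among the agents that do not completely observe the miniblock. For miniblocks of size at least two, the margins agree for all weights and all partial measurements if and only if there is no such cycle. If there are $N$ agents and no such cycle is shorter than an odd integer $g\ge3$, the ratio of the margins is at most $2(4N)^{1/g}$. For each fixed $g$, we construct weighted networks on which the ratio is $N^{1/g-o(1)}$, so the exponent is optimal.

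---

In distributed state estimation, every node of a network reconstructs the state of a system from its own measurements and the estimates of its neighbors. In discrete time the coupling gain cannot be taken arbitrarily large. A consensus-based observer on a given network therefore tolerates, in general, only a limited degree of instability, and one may ask what can be gained by giving the observers additional states.

Augmented observers were used by Park and Martins [15], and the Jordan form was brought into the problem by Mitra and Sundaram [13]. Gao and Yang [9] obtained spectral solvability conditions for prescribed edge weights. Fattore, Valcher, Gao and Yang [8] refined this approach into two schemes. Their Strategy 2 is augmented and places a condition on the eigenvalues of a grounded Laplacian. Their Strategy 1 is not augmented and places the same condition on a nested family of its principal submatrices as well.

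On undirected graphs the additional conditions are redundant by Cauchy interlacing [8]; see [18] for a related use of interlacing. On directed graphs the smallest real eigenvalue remains monotone under passage to submatrices [7], but this does not control the rest of the spectrum. The size of the gap between the two strategies is not studied in [8], and in the directed example given there they admit the same gains.

This paper determines when the gap can occur and finds its worst-case growth exponent. We show that odd directed cycles are its only cause (Theorem 2). We then bound the gap in terms of the number of nodes and the length of the shortest odd cycle (Theorem 3), and prove that the exponent is sharp for every fixed odd length (Theorem 5). The results concern the two schemes of [8], not arbitrary observers.

Section 1 defines the margins. Sections 2, 3 and 4 present the three theorems. Section 5 compares them with earlier work on nonnegative matrices, Section 6 gives a small example, and Section 7 concludes. The matrix results behind the theorems are proved in the Appendix.

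**Notation.** The spectral radius of $X$ is $\rho(X)$, and $\mathbf 1$ is the all-ones vector. The digraph of $X$ has an edge from $j$ to $i$ when $i\neq j$ and $X_{ij}\ne0$. Cycles are always directed. A real matrix is *Metzler* if its off-diagonal entries are nonnegative, and a *Z-matrix* if they are nonpositive. A *nonsingular M-matrix* is a Z-matrix with spectrum in the open right half-plane $\mathbb H$; equivalently, a Z-matrix with $Xv>0$ for some $v>0$ [1]. The open disc with center $a$ and radius $r$ is $\mathbb D(a,r)$.

## 1. Problem set-up

Consider the system and the $N$ sensors
$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),$$
connected through a weighted digraph with Laplacian $\mathcal L$. We adopt the hypotheses of [8].

**Assumption 1.** The matrix $A$ is in Jordan form with real eigenvalues, and the agents are jointly detectable. For each agent $i$ and each eigenvalue of modulus at least one, the first nonzero columns of the corresponding nonzero miniblocks of $C_i$ are linearly independent.

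The design decouples over the Jordan miniblocks, so we fix one, of size $d$ and with eigenvalue $\lambda$, $|\lambda|\geq1$. Let $t_i$ be the index of the first nonzero column of the corresponding block of $C_i$, with $t_i=d+1$ if that block is zero. The agents that cannot detect the $j$th entry form the set
$$\mathcal U_j=\{i:t_i>j\},\qquad \mathcal U_1\supseteq\dots\supseteq\mathcal U_d .$$
Let $L_j$ be the principal submatrix of $\mathcal L$ on $\mathcal U_j$, empty sets being omitted. Let $\mathcal G_1$ be the subgraph induced by $\mathcal U_1$, and call the nodes outside $\mathcal U_1$ *roots*. The next assumption excludes the trivial case and is otherwise necessary for either strategy.

**Assumption 2.** The set $\mathcal U_1$ is nonempty, and each of its nodes is reachable from a root.

The matrices $L_j$ are then nonsingular M-matrices. Put
$$\rho_1=\min_{k\in\mathbb R}\max_j\rho(I-kL_j),\qquad \rho_2=\min_{k\in\mathbb R}\rho(I-kL_1).$$
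Both minima are less than one and are attained at positive $k$. By [8, Sections 3 and 4], Strategy $s$ is solvable for this miniblock if and only if $|\lambda|\rho_s<1$, that is,
$$|\lambda|<1+\mathsf m_s,\qquad \mathsf m_s:=\rho_s^{-1}-1\in(0,\infty].$$
We call $\mathsf m_s$ the *margin* of Strategy $s$. Always $\mathsf m_1\le\mathsf m_2$.

**Remark 1.** Let $0<x_1<x_2$. If the eigenvalues tested by Strategy $s$ lie in the closed disc with diameter $[x_1,x_2]$, the gain $k=2/(x_1+x_2)$ gives $\mathsf m_s\ge 2x_1/(x_2-x_1)$. If these eigenvalues include $x_1$ and $x_2$, the reverse inequality holds.

The following lemma lets us ignore the row sums of a Laplacian.

**Lemma 1.** *Let $X$ be a nonsingular M-matrix, and let $\mathcal S$ be a set of nodes from which all nodes of its digraph are reachable. Then $X$ is similar, through a positive diagonal matrix, to the matrix $L_1$ of a network in which exactly the nodes of $\mathcal S$ receive edges from roots.*

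*Proof.* Let $e$ be the indicator vector of $\mathcal S$. Reachability gives $v=X^{-1}e>0$. The row sums of $\operatorname{diag}(v)^{-1}X\operatorname{diag}(v)$ are $e_i/v_i$. Use them as the total weights of the edges from the roots. ∎

## 2. Networks on which augmentation never helps

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $d\ge2$. Fix the edge set and the set $\mathcal U_1$. The following facts are equivalent.*

*i) $\mathsf m_1=\mathsf m_2$ for all positive edge weights and all choices of $t_i\in\{2,\dots,d+1\}$, $i\in\mathcal U_1$.*

*ii) $\mathcal G_1$ has no odd cycle.*

*Proof.* ii) ⇒ i). For $k>0$, apply Lemma A.1 to the Metzler matrix $I-kL_1$. It gives $\rho(I-kL_j)\le\rho(I-kL_1)$ for every $j$.

i) ⇒ ii). Suppose that $\mathcal G_1$ has a cycle of odd length $q$ through node $1$, and choose $\mathcal U_2=\{1\}$. Define $X$ on $\mathcal U_1$ with $X_{11}=3$, all other diagonal entries $1$, entries $-w$ along the cycle, and zeros elsewhere. Its eigenvalues different from $1$ solve
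$$(3-x)(1-x)^{q-1}=w^q .$$
For small $w>0$, one root $x_+$ is real and close to $3$. Since $q-1$ is even, $x_+<3$. The other roots are $1-\epsilon\omega+o(\epsilon)$, where $\omega^{q-1}=1$ and $\epsilon^{q-1}=w^q/2$. The root $x_-$ corresponding to $\omega=1$ is real and simple.

For small $w$, the spectrum therefore lies in the disc with diameter $[x_-,x_+]$. By Remark 1, the margins computed from $X$ satisfy
$$\mathsf m_1\le\frac{2x_-}{3-x_-}<\frac{2x_-}{x_+-x_-}\le\mathsf m_2 .$$
By continuity of eigenvalues, $\mathsf m_1<\mathsf m_2$ persists when the other edges of $\mathcal G_1$ receive small positive weights. Lemma 1 turns this matrix into a network with the prescribed edge set. ∎

## 3. An upper bound in terms of the shortest odd cycle

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $g\ge3$ be odd. If $\mathcal G_1$ has no odd cycle of length less than $g$, then*
$$\mathsf m_2\le 2(4N)^{1/g}\,\mathsf m_1 .$$
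*In particular, the bound holds with $g=3$ without any condition on the cycles.*

*Proof.* Scale the weights so that $\rho(I-L_1)=\rho_2$, and take $r\in(\rho_2,1)$. The Z-matrix $X=L_1-(1-r)I$ has spectrum in $\mathbb D(r,r)$. By Lemma A.2, its largest diagonal entry $a$ satisfies $a\le2r(4N)^{1/g}$.

After a positive diagonal similarity, $X$ is diagonally dominant. By Gershgorin's theorem, every principal submatrix of $X$ has spectrum in the closed disc with diameter $[0,2a]$. Remark 1 now gives
$$\mathsf m_1\ge\frac{1-r}{a}\ge\frac{r^{-1}-1}{2(4N)^{1/g}} .$$
Let $r\downarrow\rho_2$. ∎

## 4. Sharpness of the exponent

We need a Z-matrix with a small spectrum, one large diagonal entry, no short cycles and few nodes. Set $\theta=3/2$.

**Proposition 4.** *Let $g\ge3$ be odd and let $s>g$. There is $C$ such that, for every sufficiently large integer power $R$ of $\theta$, there exists a Z-matrix $Z$ of order at most $CR^s$ with no cycle shorter than $g$, with $\rho(Z)\le C$, and with a diagonal entry at least $R$.*

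The proof, given in the Appendix, starts from a directed path fed by many cycles. If the characteristic polynomial of this network is suitably close to one with small zeros, positive feedback moves all eigenvalues near the origin (Lemma A.3). We first solve the approximation problem with continuous distributions of cycles (Lemmas A.4 to A.6), and then replace these by finitely many cycles.

**Theorem 5.** *Let $g\geq3$ be odd and let $\varepsilon>0$. For every $N\ge N_0(g,\varepsilon)$ and every $\mathsf m\in(0,\infty)$, there is a weighted network of $N$ agents, observing a single Jordan block of size two, that satisfies Assumptions 1 and 2, has no cycle shorter than $g$, and has margins*
$$\mathsf m_2=\mathsf m,\qquad \mathsf m_1\le N^{-1/g+\varepsilon}\,\mathsf m .$$

*Proof.* Choose $s>g$ with $1/s>1/g-\varepsilon$. Let $R$ be the largest power of $\theta$ with $CR^s+3\le N$, and take $Z$ from Proposition 4. Define the matrix of order $N-1$
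$$X=\operatorname{diag}\{Z,\,-C,\,CI\}+C(1+\mathsf m)I .$$
Its spectrum lies in the disc with diameter $[C\mathsf m,\,C(2+\mathsf m)]$ and contains both endpoints. Apply Lemma 1 with a single root that sends an edge to every other node and receives none.

Give the root the output matrix $[1\ \ 0]$. Give a node with $Z_{ii}\ge R$ no measurement, and give all other nodes $[0\ \ 1]$. Then $L_2$ is a scalar exceeding $C\mathsf m+R$. Remark 1 yields $\mathsf m_2=\mathsf m$ and $\mathsf m_1\le2C\mathsf m/R$. Since $R\asymp N^{1/s}$, the claim follows. ∎

## 5. Comparisons

Theorems 3 and 5 show that, for fixed odd $g$, the supremum of $\mathsf m_2/\mathsf m_1$ over networks with finite margins and no odd cycle shorter than $g$ in $\mathcal G_1$ is $N^{1/g+o(1)}$. In particular, there are networks on which Strategy 2 handles an arbitrarily large prescribed $|\lambda|$, while Strategy 1 fails for a prescribed $|\lambda|$ arbitrarily close to one. Theorem 2 complements the undirected result of [8]: that result needs symmetric weights, whereas ours needs only a condition on the edge set.

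The closest earlier work concerns nonnegative matrices. Drnovšek [6] studied the diameter of the spectrum of an $n\times n$ nonnegative matrix $M$ with $\rho(M)=1$ and a zero diagonal entry. He proved the lower bound $2/(4+\sqrt{2(n+3)})$ for large $n$.

Gregosiewicz [10], in answering the Huijsmans–de Pagter problem, repeatedly enlarged a finite Markov chain so that the spectrum of its generator shrinks while the norm stays bounded away from zero. Through Lemma 1, his generators would already show that $\mathsf m_2/\mathsf m_1$ is unbounded. His main theorems give no estimate of the number of states and impose no condition on cycle lengths.

Our matrix results determine the exponent in Drnovšek's problem, with or without such a condition.

**Corollary 6.** *Fix an odd $g\ge3$. Among nonnegative $n\times n$ matrices with spectral radius one, a zero diagonal entry and no odd cycle shorter than $g$, the infimum of the spectral diameter lies between $(4n)^{-1/g}$ and $n^{-1/g+o(1)}$. The case $g=3$ is the unrestricted problem.*

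*Proof.* For the lower bound, apply Lemma A.2 to $(1+\epsilon)I-M$ and let $\epsilon\downarrow0$. For the upper bound, pad $Z$ with a zero block and normalize $(\max_iZ_{ii})I-Z$. ∎

Several ingredients are classical. The Hölder argument in Lemma A.1 is a form of the convexity of the Perron root [3, 11]. Lemma A.2 is in the tradition of the trace inequalities of [12]. The path in Lemma A.3 is Coxian [4]. Obtaining positivity through additional states and a dominant mode is familiar from [2, 14].

## 6. Numerical example

Take $d=2$ and $N=4$. The root measures the first entry, node $1$ measures nothing, and nodes $2$ and $3$ measure the second entry. Let
$$L_1=\begin{bmatrix}7&-4&0\\0&4&-1\\-1&0&4\end{bmatrix},\qquad L_2=[7].$$
Up to an affine change and a diagonal similarity, $L_1$ is the extremal matrix of order three in [6]. Its eigenvalues are $3,6,6$, so Remark 1 gives $\mathsf m_2=2$ and $\mathsf m_1=3/2$. For $5/2\le|\lambda|<3$, Strategy 2 succeeds with $k=2/9$, and no gain works for Strategy 1.

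## 7. Conclusions

For the observers of [8], augmentation can enlarge the margin only if the agents that do not completely observe a miniblock form an odd directed cycle. If no such cycle is shorter than a fixed odd $g$, the largest possible factor is $N^{1/g+o(1)}$. We have not determined whether the term $o(1)$ can be removed, nor whether the lower bound holds for unweighted digraphs.

## Appendix

Throughout, $g\geq 3$ is odd and $\theta=3/2$. Other symbols are local to the Appendix.

### Upper bounds

**Lemma A.1.** *If a Metzler matrix $M$ has no odd cycle, every principal submatrix of $M$ has spectral radius at most $\rho(M)$.*

*Proof.* Write $M=\Delta+Y$, with $\Delta=\operatorname{diag}(d_i)$ and $Y\geq0$ off-diagonal. Every nonzero term in the expansion of $\det(zI-M)$ contains an even number of entries of $Y$. Hence $\Delta-Y$ and $M$ have the same spectrum, and both Metzler matrices $\pm\Delta+Y$ have spectral radius $\rho(M)$.

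Let $z=re^{\mathrm i\vartheta}$ with $r>\rho(M)$. There are vectors $v^\pm>0$ with $Yv^\pm<(rI\mp\Delta)v^\pm$. Set $t=(1+\cos\vartheta)/2$ and $v_i=(v_i^+)^t(v_i^-)^{1-t}$. Hölder's inequality and the arithmetic–geometric mean inequality give
$$(Yv)_i<(r-d_i)^t(r+d_i)^{1-t}v_i\le(r-d_i\cos\vartheta)v_i\le|z-d_i|\,v_i .$$
After scaling by $v$, the matrix $zI-M$ and all its principal submatrices are strictly diagonally dominant, hence nonsingular. ∎

**Lemma A.2.** *Let $X$ be a nonsingular M-matrix with eigenvalues $\mu_j$ and no odd cycle shorter than $g$. Then $\max_iX_{ii}^{\,g}\le4\sum_j|\mu_j|^g$.*

*Proof.* Write $X=\Delta-Y$ with $\Delta=\operatorname{diag}(a_i)$. By scaling and diagonal similarity, assume that $\max a_i=1$ and $(Y\mathbf 1)_i\le a_i$. Define
$$f(x)=\int_0^x\frac{t^{g-1}}{1+t}\,dt=\log(1+x)+\sum_{k=1}^{g-1}\frac{(-x)^k}{k}.$$
Then $|f(x)|\le|x|^g/g$ on $\mathbb H$. Moreover $f^{(l)}\ge0$ on $[0,\infty)$ for $l\le g$, because $f^{(g)}(x)=(g-1)!/(1+x)^g$ and the lower derivatives vanish at $0$.

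Put $B=(I+\Delta)^{-1}Y$ and $\beta_i=a_i/(1+a_i)$. Since $\|B\|_\infty\le1/2$, the power series of $\operatorname{tr}f(\Delta-sY)$ in $s$ converges at $s=1$. By Cauchy's formula, its coefficient of $s^l$, $l\ge1$, is
$$\frac{(-1)^l}{l}\sum_{i_1,\dots,i_l}Y_{i_1i_2}\cdots Y_{i_li_1}\;f'[a_{i_1},\dots,a_{i_l}],$$
where the brackets denote a divided difference. There are three cases.

- For odd $l<g$ the coefficient vanishes, since an odd closed walk contains an odd cycle.
- For even $l<g$ it is nonnegative, since the divided difference is a value of $f^{(l)}/(l-1)!$.
- For $l\ge g$ only the logarithm contributes, and the coefficient is $-\operatorname{tr}(B^l)/l$.

Write $B=\operatorname{diag}(\beta_i)S$ with $S$ substochastic. The arithmetic–geometric mean inequality along each closed walk gives $\operatorname{tr}(B^l)\le\sum_i\beta_i^l(S^l)_{ii}\le\sum_i\beta_i^l$. Therefore
$$\operatorname{tr}f(X)\ge\sum_i\varphi(a_i),\qquad \varphi(a)=f(a)-\sum_{l\ge g}\frac1l\Big(\frac a{1+a}\Big)^l .$$
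On $[0,1]$ we have
$$\varphi'(a)=\frac{a^{g-1}\big(1-(1+a)^{1-g}\big)}{1+a}\ge\frac38a^g .$$
Thus $g^{-1}\sum_j|\mu_j|^g\ge\varphi(1)\ge3/(8(g+1))$, which proves the claim. ∎

### Realization by a path and cycles

A *cycle block* is a matrix $aI_k-c\Pi_k$, where $\Pi_k$ is the cyclic shift, $k\ge g$ and $0<c\le a$. Let $\gamma_{k,a,c}$ be the counting measure of its nonzero eigenvalues. For a measure $\nu$ on $\mathbb C$ and a positive measure $\sigma$ on $(0,\infty)$, put
$$U^\nu(x)=\int\log|x-\zeta|\,d\nu(\zeta),\qquad W^\sigma(x)=\int\log^+\frac1{|1-x/\beta|}\,d\sigma(\beta),$$
$$V^\sigma(x)=U^\sigma(x)+W^\sigma(x)=\int\log\max\{|x-\beta|,\beta\}\,d\sigma(\beta).$$
The function $W^\sigma$ measures the amplification available along a path whose diagonal entries are distributed according to $\sigma$.

**Lemma A.3.** *Let $n$ be sufficiently large and $0<\delta\le1$. Take numbers $n\ge\beta_1\ge\dots\ge\beta_m\ge1/n$, $m\geq1$, and cycle blocks with $a\le n$, such that $m$ plus the orders of the blocks is at most $n$. Let $\mathcal Z$ be the list of nonzero eigenvalues of the blocks. Assume that each member of $\mathcal Z$ is at distance at least $4n\delta$ from the other members and from the $\beta_k$.*

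*Let $P$ be a real monic polynomial of degree $m+|\mathcal Z|$, and set*
$$E(x)=\frac{P(x)}{\prod_k(x-\beta_k)\prod_{\zeta\in\mathcal Z}(x-\zeta)},\qquad W=W^{\sum_k\delta_{\beta_k}} .$$
*Suppose that*
$$|E(x)-1|\le n^{-g-10}e^{W(x)}\quad\text{whenever }\operatorname{dist}(x,\mathcal Z)\ge\delta .\tag{A.1}$$
*Then there is a Z-matrix of order at most $n+g+1$, with a diagonal entry $\beta_1$ and no cycle shorter than $g$, each of whose eigenvalues is a zero of $P$ or has modulus at most $3$.*

*Proof.* **Step 1: The function to be realized.** Put $s=-1-x$ and $Q_0=s^{g+1}-1$. Let $Q$ be the polynomial part of $Q_0/E$ at infinity. For $|x|\ge3n$ we have $W=0$, so Cauchy's formula on $|x|=4n$ gives $Q-Q_0=O(n^{-9})$ on $|x|\le3n$. By Rouché's theorem, the zeros of $Q$ have modulus at most $3$. The function $H=Q_0-EQ$ is strictly proper, and
$$|H|=O(n^{-9})e^W\qquad\text{for }|x|\le3n,\ \operatorname{dist}(x,\mathcal Z)\ge\delta .$$

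**Step 2: A realization with small signed inputs.** Let $\pi_k=\prod_{i\le k}(1-x/\beta_i)$ and $\phi_k=1/(\beta_k\pi_k)$. The discs $\mathbb D(\beta_k,\beta_k)$ are nested, so $e^W=\max_{0\le k\le m}|\pi_k|^{-1}$. Hence $|\phi_k|\le ne^W$, and $\max_k|\phi_k(\zeta)|\ge e^{W(\zeta)}/(3n)$ for $\zeta\in\mathcal Z$.

Choose $\omega_k$ independently and uniformly in $[0,1/(2n)]$, and put $\Psi=\sum_k\omega_k\phi_k$. Conditioning on all but one $\omega_k$ shows that $|\Psi(\zeta)|<\max_k|\phi_k(\zeta)|/(8n^2)$ has probability at most $1/(2n)$. We can therefore fix the $\omega_k$ so that
$$|\Psi(\zeta)|\ge e^{W(\zeta)}/(24n^3)\qquad(\zeta\in\mathcal Z).$$

By separation, $e^W$ varies by a bounded factor on each disc $|x-\zeta|\le\delta$. Consequently $h_\zeta=-\operatorname{res}_\zeta H/\Psi(\zeta)$ is $O(\delta n^{-6})$. The function
$$H_0=H-\Psi\sum_{\zeta\in\mathcal Z}\frac{h_\zeta}{\zeta-x}$$
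is strictly proper with denominator dividing $\pi_m$, so $H_0=\sum_kb_k\phi_k$ with real $b_k$. For $|x|\le3n$ it is $O(n^{-4})e^W$ outside the small discs, and also inside them by the maximum principle. On the circle $|x-\beta_k|=\beta_k$ we have $|\pi_{k-1}|=e^{-W}$. Therefore
$$b_k=-\frac1{2\pi\mathrm i}\oint_{|x-\beta_k|=\beta_k}\pi_{k-1}H_0\,dx=O(n^{-3}).$$

Let $F$ consist of the cycle blocks and a path with $F_{kk}=\beta_k$ and $F_{k,k+1}=-\beta_k$, the latter for $k<m$. Put $-\omega_k$ in row $k$ at the first column of every cycle block. On each block, extend $b$ by $\sum_\zeta h_\zeta f_\zeta$, where $f_\zeta$ is the Fourier eigenvector with first entry one. Then $b$ is real, and
$$H=e_1^\top(F-xI)^{-1}b,\qquad\|b\|_\infty\le\tfrac12,\qquad F\mathbf 1\ge-\tfrac12\mathbf 1 .$$

**Step 3: Closing the loop with positive weights.** The vector $w=(F+I)\mathbf 1+b$ is nonnegative. Append nodes $y_1,\dots,y_{g+1}$ with diagonal entries $-1$, and put entries $-1$ along the path $1\to y_1\to\dots\to y_{g+1}$. In the rows of $F$, let the columns $y_g$ and $y_{g+1}$ be $-\mathbf 1$ and $-w$. Call the resulting Z-matrix $Z$. Every new cycle passes through $1,y_1,\dots,y_g$.

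Since $s\mathbf 1+w=(F-xI)\mathbf 1+b$, a Schur complement gives
$$\det(Z-xI)=\det(F-xI)\,(s^{g+1}-1-H)=\det(F-xI)\,EQ .$$
This is $\pm PQ$ times a power of $x$. ∎

### The continuous problem

Unless otherwise stated, measures are now real, finite, invariant under conjugation, and compactly supported in $\mathbb H$. Write $\nu_t$ for the image of $\nu$ under $x\mapsto tx$, and set $\bar\nu=\int_0^1\nu_{\theta^s}\,ds$. The functions $U^{\bar\nu}$ and $W^{\bar\sigma}$ are continuous.

A measure on $(0,\infty)$ is *regular* if it is a finite sum of positive point masses and of densities on compact intervals that are bounded above and below by positive constants. A *cycle mixture* is a finite, possibly empty, sum of measures of two types:

- (I) $\int\gamma_{k,a,a}\,d\xi(a)$, with $k\ge g$ and $\xi$ regular;
- (II) $\sum_{k\ge g}w_k\gamma_{k,a,c_k}$, with $w_k\asymp k^{-3}$ and $0<c_k\uparrow c_\infty<a$.

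Let $\mathcal K$ be the set of signed measures $\nu$ for which there are a cycle mixture $\gamma$, a nonzero regular $\sigma$ and $\tau\in(0,1)$ such that:

- (K1) $\nu$ and $\gamma$ are supported in $\mathbb D(b,b)$, where $b=\max\operatorname{supp}\sigma$;
- (K2) $\int\zeta^l\,d(\gamma+\sigma-\nu)=0$ for all $l\ge0$;
- (K3) $U^{\bar\gamma+\bar\sigma-\bar\nu}\ge-(1-\tau)W^{\bar\sigma}$ on $\mathbb C$.

Here $\gamma$ stands for the cycles, $\sigma$ for the path and $\nu$ for the zeros of $P$, and (K2) and (K3) are the continuous form of (A.1). The set $\mathcal K$ is closed under sums, positive multiples and dilations. It contains every nonzero regular measure, as one sees by taking $\gamma=0$ and $\sigma=\nu$.

Let $\ell$ be the measure $dx/x$ on $[1,\theta]$. We identify a real Laurent polynomial $\sum a_jy^j$ with the measure $\sum a_j\ell_{\theta^j}$. Multiplication by $y$ is then dilation by $\theta$.

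**Lemma A.4.** *For every signed measure $\eta$ there is a Laurent polynomial $a$ with $\eta+a\in\mathcal K$. If $\eta$ is supported in $\mathbb D(1,1)$, then $a$ can be chosen with only negative powers of $y$.*

*Proof.* By dilation it suffices to prove the second statement. Choose $r<1$ with $\operatorname{supp}\eta\subset\mathbb D(1,r)$, and write $s_l(\nu)=\int(1-\zeta)^l\,d\nu$.

Let $\nu_0$ have density $r-t$ at the point $1-t$, $0\le t\le r$. Then $s_l(\nu_0)=r^{l+2}/((l+1)(l+2))$. Fix $M$ and $K$ such that
$$2\le l^2r^{-l}s_l(\eta+M\nu_0)\le K-1\qquad(l\ge1).$$
Fix $\alpha\in(0,1)$ with $K\sum_{j\ge2}j^2\alpha^{j-1}\le1/2$.

Add to $\eta+M\nu_0$ a polynomial density of degree less than $g$ on $[1-t_0,1]$, chosen so that the sum $\nu$ has $s_0(\nu)=K/\alpha$ and $s_l(\nu)=0$ for $1\le l<g$. By scaling, this changes the moments of order $l\ge g$ by $O(t_0^{\,l-g+1})$, uniformly in $l$. For small $t_0<r$ we thus have $1\le l^2r^{-l}s_l(\nu)\le K$ for all $l\ge g$.

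Define recursively
$$z_l=r^{-l}s_l(\nu)-\sum_{j\ge2,\ j\mid l,\ l/j\ge g}\alpha^{j-1}z_{l/j}\qquad(l\ge g).$$
Induction gives $1/(2l^2)\le z_l\le K/l^2$. Let $\gamma$ be of type (II), with center $1$, $c_k=r\alpha^{1/k}$ and $w_k=z_k/(k\alpha)$. For $l\geq1$, the moment $s_l(\gamma_{k,1,c})$ is $kc^l$ if $k\mid l$ and zero otherwise. Hence $s_l(\gamma)=s_l(\nu)$ for all $l\ge1$. The mass of $\gamma$ is less than $K/\alpha$. Placing the missing mass at $1$ defines $\sigma$ and gives (K1) and (K2).

The potential in (K3) is continuous and vanishes outside a compact subset of $\mathbb D(\theta,\theta)$. Add a large multiple of Lebesgue measure on $[1/2,1]$ to both $\sigma$ and $\nu$. This leaves the potential unchanged and makes $W^{\bar\sigma}$ as large as desired on that compact set, so (K3) holds.

Finally, $\nu-\eta$ has a bounded density with compact support in $(0,1]$. Adding a regular measure turns it into a Laurent polynomial with only negative powers. ∎

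The exponent $g$ enters the construction in the next lemma.

**Lemma A.5.** *For every $p>g$, the set $\mathcal K$ contains a Laurent polynomial that is negative at $y=\theta^p$.*

*Proof.* **Step 1: A homogeneous solution.** Choose an odd $q\ge g$ with $\epsilon=p-q\in(0,2]$. Let $d\xi=a^{-p-1}da$ on all of $(0,\infty)$. In $\mathbb H$ write $x=|x|e^{\mathrm i(\phi-\pi/2)}$ and $s=\sin\phi$. Put $\phi_j=\pi j/q$ and $r(\phi)=(2\sin\phi)^p$, with $r=0$ at negative arguments. For $0<\phi\le\pi/2$, define
$$u(x)=\frac{2\pi}{p}|x|^{-p}A(\phi),\qquad A(\phi)=\sum_{0<\phi_j<\phi}r(\phi_j)\sin\big(p(\phi-\phi_j)\big).$$
Extend $u$ by conjugation symmetry, and by zero outside $\mathbb H$.

The atoms of $\gamma_{q,a,a}$ are $2a\sin\phi_j\,e^{\mathrm i(\phi_j-\pi/2)}$. The function $u$ is harmonic off these rays and the positive real axis. The jumps of its normal derivative give, away from $0$,
$$\frac{\nabla^2u}{2\pi}=\int\gamma_{q,a,a}\,d\xi(a)+\kappa\,\xi,\qquad\kappa=-\sum_{\omega^q=1}(1-\omega)^p .\tag{A.2}$$

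**Step 2: The amplification suffices.** We claim that $u\ge-\kappa_0W^\xi$ for some $\kappa_0\in[0,\kappa)$. First, $-\log(1-v)\ge v$ gives
$$W^\xi(x)\ge\frac{|x|^{-p}}2\int_0^{2s}(2st-t^2)t^{p-1}dt=\frac{(2s)^{p+2}|x|^{-p}}{2(p+1)(p+2)} .\tag{A.3}$$
If $q=3$, then $A\ge0$ and $\kappa=-2\cdot3^{p/2}\cos(p\pi/6)>0$, so $\kappa_0=0$ works. Assume now that $q\ge5$.

Let $\phi_h<\phi\le\phi_{h+1}$, $v=p(\phi-\phi_h)$ and $\vartheta=\epsilon\pi/q$. Then $0<v\le\pi+\vartheta$ and
$$A(\phi)=\sum_{i=0}^{h-1}(-1)^ir(\phi_{h-i})\sin(v+i\vartheta).$$
If $v\le\pi$, replacing each sine by $\sin v$ gives a nonnegative alternating sum and changes the $i$th sine by at most $i\vartheta$. If $v>\pi$, the $i$th sine has modulus at most $(i+1)\vartheta$, and $\phi_{h-i}\le\phi-(i+1)\pi/p$. In both cases,
$$A(\phi)\ge-\vartheta\sum_{i\ge1}i\,r(\phi-i\pi/p).$$
Taylor's formula for $\log\sin$ gives $r(\phi-t)\le(2s)^pe^{-pt^2/(2s^2)}$. Also $\sum_{i\geq1} ie^{-ci^2}\le1/(2c)$ for $c>0$, because $2ci\,e^{-ci^2}\le e^{-ci(i-1)}-e^{-ci(i+1)}$. These estimates yield
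$$u(x)\ge-\frac{\epsilon}{2q}(2s)^{p+2}|x|^{-p}.$$
By (A.3), we may take $\kappa_0=\epsilon(p+1)(p+2)/q$, provided that this is less than $\kappa$.

The binomial series gives $\kappa/q\ge\binom pq-1-\sum_{l\ge2q}\big|\binom pl\big|$. The numbers $(-1)^l\binom pl$ have constant sign for $l\geq 2q$ and sum to zero over $l\geq0$. Hence
$$\sum_{l\ge2q}\Big|\binom pl\Big|=\frac{2q}{p}\Big|\binom p{2q}\Big|\le2\binom pq\frac{\big|\binom\epsilon q\big|}{\binom{2q}q}\le\frac{\epsilon}{630}\binom pq ,$$
where we used $\big|\binom\epsilon q\big|\le\epsilon/q$. Since $\binom pq=\prod_{i=1}^q(1+\epsilon/i)$ and $(1+\epsilon/5)(1-\epsilon/630)\ge1$,
$$\frac\kappa q\ge\prod_{i=1}^4\Big(1+\frac\epsilon i\Big)-1\ge\epsilon(2+\epsilon)>\frac{\epsilon(6+\epsilon)(7+\epsilon)}{25}\ge\frac{\kappa_0}q .$$
This proves the claim.

**Step 3: Truncation.** Fix $\kappa_1\in(\kappa_0,\kappa)$ and let $T=\theta^J$. Let $\xi^T$ be the restriction of $\xi$ to $[1,T]$, and put
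$$\sigma=\kappa_1\xi^T,\qquad\gamma=\int_1^{T/2}\gamma_{q,a,a}\,d\xi(a).$$
Take a smooth nondecreasing $\chi_0$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a small fixed $c>0$, set $\chi(x)=\chi_0(|x|/2)\big(1-\chi_0(|x|/(cT))\big)$.

On the support of $\chi u$ we have $2\le|x|\le2cT$ and $s\ge\sin(\pi/q)$. There, the part of $\xi$ below $1$ contributes nothing to $W^\xi$, and the part above $T$ contributes $O(c^{p+1})|x|^{-p}$. By (A.3) and Step 2, if $c$ is small enough, then $\chi u\ge-(1-\tau)W^\sigma$ for some $\tau\in(0,1)$.

By (A.2) and homogeneity, for large $T$,
$$\frac{\nabla^2(\chi u)}{2\pi}=\gamma+\kappa\xi^T-\eta'-T^{-p}\eta''_T ,$$
where the signed measures $\eta',\eta''$ do not depend on $T$. Set
$$\nu=\eta'+T^{-p}\eta''_T-(\kappa-\kappa_1)\xi^T .$$
The potential of $\gamma+\sigma-\nu$ is the compactly supported function $\chi u$. This gives (K2) and, after averaging over dilations, (K3). Condition (K1) holds if $c<\sin(\pi/q)$. Thus $\nu\in\mathcal K$.

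By Lemma A.4, there are Laurent polynomials $a',a''$ with $a'-\eta'\in\mathcal K$ and $a''-\eta''\in\mathcal K$. Add to $\nu$ the measures $a'-\eta'$ and $T^{-p}(a''-\eta'')_T$ and a suitable regular measure. We find that $\mathcal K$ contains
$$a'(y)+(y/\theta^p)^Ja''(y)-c_1\sum_{j=0}^{J-1}(y/\theta^p)^j,$$
with $c_1>0$ independent of $J$. For large $J$, this is negative at $y=\theta^p$. ∎

**Lemma A.6.** *For every $p>g$ there is $\mu=(1+y)^h$, with $h$ a nonnegative integer, such that $\theta^p\mu-\mu_\theta\in\mathcal K$.*

*Proof.* We use Pólya's theorem [17] in this form: if a real Laurent polynomial is positive on $(0,\infty)$, its product with a large power of $1+y$ has nonnegative coefficients.

Let $\widetilde{\mathcal K}$ be the set of Laurent polynomials $a$ with $(1+y)^ha\in\mathcal K$ for some $h$. It is closed under sums. By Pólya's theorem, it contains all Laurent polynomials that are positive on $(0,\infty)$ and is closed under multiplication by them. With $y_1=\theta^p$, we must show that $y_1-y\in\widetilde{\mathcal K}$.

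Put $t=1/y$. For each point of $[0,1/y_1]$, some polynomial in $t$ belonging to $\mathcal K$ is negative there. At $t=0$ this is Lemma A.4 with $\eta=-\ell$. At the other points it is Lemma A.5, after multiplication by a power of $t$. By compactness, finitely many such polynomials $a_i$ satisfy $\sum_i\max\{-a_i,0\}\,a_i<0$ on $[0,1/y_1]$. Approximate each weight $\max\{-a_i,0\}$ uniformly by the square of a polynomial plus a positive constant. We obtain $a\in\widetilde{\mathcal K}$, a polynomial in $1/y$, with $a\le-c<0$ on $[y_0,\infty)$ for some $y_0\in(0,y_1)$.

Let $a_j^\#=\epsilon(y/y_0)^ja\in\widetilde{\mathcal K}$. For a small $\epsilon>0$ and all large $j$, we have $|a_j^\#|<y_1-y_0$ on $(0,y_0]$. For large $j$, we also have $a_j^\#<y_1-y$ on $[y_0,\infty)$. Hence $y_1-y-a_j^\#$ is positive on $(0,\infty)$, and $y_1-y\in\widetilde{\mathcal K}$. ∎

### Proof of Proposition 4

We use the following consequence of [16, Theorem 1.4]. *For all $S$ and $M$ there is $n_1$ such that every probability measure on $[0,1]$ with density at most $M$ has the same moments up to order $S$ as the average of $n_1$ unit point masses in $[0,1]$, not necessarily distinct.*

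Fix $p\in(g,s)$ and $\varepsilon=s-p$. Take $\nu=\theta^p\mu-\mu_\theta$ from Lemma A.6, with $\gamma,\sigma,\tau,b$ as in (K1)–(K3). Let $R=\theta^J$, let $n_0\asymp R^\varepsilon$ be specified in Step 3, and put $n=n_0R^p\asymp R^s$. Constants below do not depend on $R$.

**Step 1: Summing over scales.** For a measure $\xi$, define
$$\xi^*=n\sum_{j=0}^{J-1}\theta^{-p(j+1)}\,\bar\xi_{\theta^j}.$$
The sum for $\nu$ telescopes to $\nu^*=n\bar\mu-n_0\bar\mu_R$. Put $\hat\sigma=\sigma^*+n_0\bar\mu_R$. All moments of $n\bar\mu-\gamma^*-\hat\sigma$ vanish, and (K3) gives
$$U^{n\bar\mu}-U^{\gamma^*}-V^{\hat\sigma}\le-\tau W^{\sigma^*}.\tag{A.4}$$

Choose a closed disc $K\subset\mathbb D(b,b)$ containing the supports of $\gamma,\sigma,\nu$ in its interior. Its interior also contains the supports of $\mu$ and $\mu_\theta$, which lie in the convex hull of $\operatorname{supp}\nu$. The set $\Omega=\bigcup_{1\le t\le R}tK$ is convex. For $x\notin\Omega$ and $\zeta$ in the support of $\bar\mu$, $\gamma^*$ or $\hat\sigma$, we have $|x-\zeta|\ge c|\zeta|$. Analytic continuation from infinity gives
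$$\int\log(x-\zeta)\,d(n\bar\mu-\gamma^*-\hat\sigma)(\zeta)=0\qquad(x\notin\Omega),\tag{A.5}$$
for any branch that is continuous in $\zeta\in\Omega$.

Define $W_1$ like $W$, with the integrand truncated at $1$. The function $W_1^{\bar\sigma}$ is continuous and positive on the compact set $\bigcup_{1\le t\le\theta}tK$. Every weight in $\sigma^*$ is at least $n_0$, so
$$W^{\sigma^*}\ge W_1^{\sigma^*}\ge cn_0\quad\text{on }\Omega.\tag{A.6}$$

**Step 2: Removing very long cycles.** Put $\Lambda=\log^2R$. In the type (II) terms of $\gamma^*$, delete each $\gamma_{k,a,c_k}$ with $k>\Lambda$, and add $k\delta_a$ to $\hat\sigma$ with the same weight. Here $a$ and $c_k$ denote the dilated parameters.

Off $\Omega$ we have $|c_k/(a-x)|\le1-c$, since the support of an undilated type (II) term contains the whole circle of radius $c_\infty$. Everywhere,
$$|(a-x)^k-c_k^k|\le\max\{|x-a|,a\}^k\big(1+(c_k/a)^k\big).$$
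Thus (A.4) and (A.5) remain valid up to errors $O(ne^{-c\Lambda})$, which are smaller than any power of $1/n$.

**Step 3: Quadrature.** The measures $\gamma^*$ and $\hat\sigma$ now consist of $O(\Lambda)$ families. Each family is a distribution of dilates of one cycle block of length at most $\Lambda$, or of one point mass. In the variable $v=\log a$, its density is supported on an interval $I$ and is comparable there to
$$\omega\,n e^{-pv}\psi(v),\qquad\omega\ge\Lambda^{-3},$$
where $\psi=1$ or $\psi=\min\{1,\operatorname{dist}(v,\partial I)\}$. The right endpoint of $I$ is $\log R+O(1)$. The left endpoint is $O(1)$, except for the family $n_0\bar\mu_R$.

Starting from the right, cut each family into intervals of mass $n_1$. Stop on coming within distance $2$ of the left endpoint, and collect what remains in measures $\gamma^{\rm r}$ and $\sigma^{\rm r}$. The family $n_0\bar\mu_R$ is cut completely; we choose $n_0$ so that its mass is a multiple of $n_1$.

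For large $R$, each interval has length at most $R^{-\varepsilon/3}$. Since $\psi$ is concave, the density on each interval is at most $M$ times its mean, with $M$ independent of $n_1$. Fix $S$ with $nR^{-\varepsilon S/3}\le n^{-g-12}$ for large $R$, and take $n_1=n_1(S,M)$ from the quoted theorem. Replace each interval by $n_1$ unit masses with the same moments in $v$ up to order $S$. For $x\notin\Omega$, the derivatives in $v$ of $\log(x-e^v\zeta_0)$ of each fixed positive order are bounded. The total error in (A.5) is therefore $O(n^{-g-12})$.

The signed measure $\eta=n\bar\mu-\gamma^{\rm r}-\sigma^{\rm r}$ has total variation $O(n)$. Its three terms are supported in $\Omega\cap\{|x|\le C_0\}$. Fix constants $r_0<r_1<r_2<b_0$ such that
$$\Omega\cap\{|x|\le2C_0\}\subset\mathbb D(b_0,r_0).$$
Note that $W^{\sigma^{\rm r}}=0$ for $|x|\ge2C_0$.

Next move the parameters $v$ of the cycle blocks, one at a time, by at most $n^{-g-13}$. Do this so that all their nonzero eigenvalues are at distance at least $n^{-g-16}$ from each other, from the real point masses and from $b_0$. This is possible because the excluded values of each parameter have measure $O(\Lambda n^{-g-15})$, and eigenvalues within a block are already $c/\Lambda$ apart. Let $\gamma^\circ$ and $\sigma^\circ$ be the resulting counting measures. Then
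$$\int\log(x-\zeta)\,d(\eta-\gamma^\circ-\sigma^\circ)(\zeta)=O(n^{-g-12})\qquad(x\notin\Omega).\tag{A.7}$$

Put $\mathcal Z=\operatorname{supp}\gamma^\circ$ and $\delta=n^{-g-18}$. In each family, the distribution functions of the discrete measure and of the part it replaces differ by $O(1)$. For $|x|=O(R)$, each of the functions
$$\log\max\{|x-a\zeta_0|,\delta\},\qquad\log\max\{|x-a|,a\},\qquad\min\Big\{1,\log^+\frac1{|1-x/a|}\Big\}$$
has at most two intervals of monotonicity in $a$, and total variation $O(\log R)$ over the range of the family. There are $O(\Lambda^2)$ values of $\zeta_0$ in all. Integration by parts, (A.4) and (A.6) now give
$$U^\eta-U^{\gamma^\circ}-V^{\sigma^\circ}\le-cn_0+O(\log^5R),\qquad W^{\sigma^\circ}\ge cn_0-O(\log^5R),\tag{A.8}$$
for $x\in\Omega\setminus\mathbb D(b_0,r_0)$ with $\operatorname{dist}(x,\mathcal Z)\ge\delta$.

Averaging over dilations gives $\int\log^+(1/|x-\zeta|)\,d\gamma^*=O(n)$ uniformly in $x$. The same integration by parts therefore shows that
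$$U^{\gamma^\circ}+V^{\sigma^\circ}\ge-O(n)\quad\text{on }\mathbb D(b_0,r_2),\text{ if }\operatorname{dist}(x,\mathcal Z)\ge\delta.\tag{A.9}$$

**Step 4: The polynomial $P$.** The total mass $n'$ of $\eta$ equals that of $\gamma^\circ+\sigma^\circ$, so it is an integer. Let
$$G(w)=\exp\int\log\big(1-(\zeta-b_0)w\big)\,d\eta(\zeta).$$
For $|w|\le1/r_1$ we have $|\log G|=O(n)$. If $C_1$ is large, the Taylor polynomial $G_D$ of degree $D=\lceil C_1n\rceil$ satisfies $|G_D/G-1|\le e^{-n}$ for $|w|\le1/r_2$. Hence
$$P(x)=(x-b_0)^{n'+D}\,G_D\big(1/(x-b_0)\big)$$
is real and monic, with all its zeros in $\mathbb D(b_0,r_2)$.

Let the numbers $\beta_k$ be the atoms of $\sigma^\circ$, with multiplicity, together with $D$ copies of $b_0$. Define $E$ and $W$ as in Lemma A.3. We check (A.1) in three regions, always with $\operatorname{dist}(x,\mathcal Z)\ge\delta$.

- Outside $\Omega\cup\mathbb D(b_0,r_2)$, (A.7) gives $|E-1|=O(n^{-g-12})$.
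- In $\Omega\setminus\mathbb D(b_0,r_2)$, (A.8) gives $\max\{|E|,1\}\le e^{W-cR^\varepsilon}$.
- In $\mathbb D(b_0,r_2)$, the maximum principle gives $\log|P|\le D\log r_2+O(n)$, with the constant independent of $C_1$. By (A.9),
$$\log|E|-W\le-D\log(b_0/r_2)+O(n),\qquad W\ge D\log(b_0/r_2).$$
For large $C_1$, this gives $\max\{|E|,1\}\le e^{W-n}$.

For large $R$, Lemma A.3 therefore applies, with $n$ replaced by a constant multiple of $n$. The resulting Z-matrix has order $O(R^s)$, no cycle shorter than $g$, and spectral radius at most $\max\{3,b_0+r_2\}$. The family $n_0\bar\mu_R$ is supported in $[R,\infty)$, so $\beta_1\ge R$. ∎
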